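# Demand Response with a Hidden Storage Level: An Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DR-ESM algorithm of Huang, Walrand and Ramchandran chooses the load and the storage actions jointly, using the exact storage level. We ask what is lost when the load is chosen by a separate device that sees only the grid meter and a storage gauge with $k$ thresholds. We treat lossless storage run by their ESM algorithm with ample rate limits, flat prices, quadratic disutility, and bounded i.i.d. renewable energy whose marginal value lies strictly between the two prices. For storage size $C$, disutility coefficient $\beta$ and renewable variance $\sigma^2$, the smallest optimality gap with the meter alone is $(4+o(1))\beta\sigma^4\log C\log\log C/C^2$. With $k$ thresholds it is $\Theta(\Lambda_{k+1}/C^2)$ for odd $k$ and $\Theta(\Lambda_{k+1}\Lambda_{k+2}/C^2)$ for even $k$, where $\Lambda_i$ is the $i$-fold logarithm of $C$, floored at $1$. Hence $\log^*C-O(1)$ thresholds are necessary and sufficient for a gap of order $1/C^2$. For fixed $k$, these orders are attained without knowing the renewable statistics.

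## I. Introduction

A building's battery and its flexible loads are often run by different controllers. A thermostat may read the grid meter and yet know little about the state of charge. While the battery absorbs the fluctuations of renewable energy, the meter reads zero, so the thermostat receives no warning until the battery is empty or full.

In this paper, we study the cost of this separation. Huang, Walrand and Ramchandran [1] first design an algorithm, ESM, that manages storage for a given load. They then add demand response by merging the choice of load into the same program. The result, DR-ESM, has optimality gap $O(1/C)$ with storage of size $O(C)$. We leave ESM unchanged and ask *how much a separate load controller needs to see of the storage level.*

The problem is partially observed, and a controller may use its whole history. A reading of "empty" reveals the level exactly when the level is worst. The controller must then steer away from the boundary without feedback, and a second such reading forfeits the effort already spent.

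Earlier asymptotic results concern exact observation or rules that depend only on the current level. With exact observation, inverse-square laws are known for buffers [2], for Brownian motion in a strip [3], and for queues with controlled arrivals [4]. In a battery model close to ours, [5] obtains a gap of $\Theta(\log^2C/C^2)$ with one threshold and two consumption levels. Two-price rules are likewise optimal up to logarithmic factors [6], [7], and [4] shows that such rules lose a logarithmic factor in its queueing model. Control with a coarse state of charge is studied in [8], [9], and inventory observed only at stockouts in [10]. To our knowledge, the optimal order over all history-dependent controllers was not known for any fixed number of thresholds.

We determine this order for every $k$, under the assumptions listed in the abstract.

| The load controller sees | $C^2\times$ optimal gap |
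|---|---|
| the meter only | $(4+o(1))\beta\sigma^4\log C\log\log C$ |
| the meter and one threshold | $\Theta(\log\log C)$ |
| the meter and two thresholds | $(2+o(1))\beta\sigma^4\Lambda_3\Lambda_4$ |
| the meter and three thresholds | $\Theta(\Lambda_4)$ |

In particular, a controller with a clock and no gauge already improves on the one-threshold order of [5].

Section II gives the model. Section III treats the meter alone, Section IV adds the gauge, and Section V removes the need for statistics. Section VI concludes. The lower bounds are proved in the appendices.

## II. System Model

### A. Load, renewable energy and prices

Time is slotted. The renewable energy $r(t)\in[0,r_{\max}]$ is i.i.d., with mean $\mu\in(0,L_{\max})$ and variance $\sigma^2>0$. A load $\tilde L(t)\in[0,L_{\max}]$ has disutility $D(\tilde L)=\beta(L_{\rm target}-\tilde L)^2$, where $\beta>0$. Power is bought at price $p$ and sold at price $q$. We assume

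$$0<q<\lambda<p,\qquad \lambda\triangleq-D'(\mu).\tag{1}$$

Thus a user with unlimited storage would consume $\mu$ and never trade. We write $\xi(t)=r(t)-\mu$, and call $u(t)=\mu-\tilde L(t)$ the *shedding*.

### B. Energy storage dynamics

The storage is lossless. Its rate limits satisfy $c_{\rm char},c_{\rm dis}>\max(L_{\max},r_{\max})$, and the grid limit satisfies $c_{\rm grid}\ge L_{\max}+c_{\rm char}$. It runs ESM with a large parameter $V$.

Let $E(t)$ be the stored energy, and put $X(t)=E(t)-L_{\max}$ and $C=V(p-q)$. The weights in the linear program of ESM are then $W_s=W_c=X$, $W_h=X-C$ and $W_r=X-Vp$. Breaking ties against trading, the program gives the net purchase

$$y(t)=\begin{cases}c_{\rm char}+\tilde L(t)-r(t),&X(t)<0,\\0,&0\le X(t)\le C,\\ [\tilde L(t)-r(t)]^+-c_{\rm dis},&X(t)>C,\end{cases}\tag{2}$$

and

$$X(t+1)=X(t)+\xi(t)+u(t)+y(t).\tag{3}$$

The reader may take (2) and (3) as the definition of the system. We start with $X(0)\in[0,C]$. Then $0\le E(t)\le C+L_{\max}+r_{\max}$, and no discharge exceeds $E(t)$. So $C$ is the storage size, up to an additive constant.

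### C. Objective

The cost in slot $t$ is $f(t)=D(\tilde L(t))+py(t)^+-qy(t)^-$. By (3),

$$f(t)=D(\mu)+g(t)+\lambda\big(X(t+1)-X(t)-\xi(t)\big),$$

where

$$g(t)\triangleq\beta u(t)^2+(p-\lambda)y(t)^++(\lambda-q)y(t)^-.$$

Write $\langle Z\rangle=\limsup_{H\to\infty}H^{-1}\sum_{t<H}\mathbb E Z(t)$. The average cost is $D(\mu)+\langle g\rangle$. The same identity, with an extra nonnegative term for wasted energy, shows that no policy with finite storage costs less than $D(\mu)$. By Theorem 1 below, $D(\mu)$ is therefore the optimum $f^*_{\rm av}$ of [1]. We call $\langle g\rangle$ the *gap*, and from now on "cost" refers to $g$.

A *gauge* consists of at most $k$ fixed thresholds in $(0,C)$. The load controller chooses $u(t)$ from the meter readings $y(s)$, $s<t$, and the signs of $X(s)-z$, $s\le t$, at each threshold $z$. It does not observe $r$. It may randomize and has unlimited memory. Except in Section V, it knows the law of $r$.

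Let $G_k(C)$ be the infimum of the gap over all such gauges and controllers.

### D. Discussion of the model

This is the lossless, flat-price, single-state case of [1], with a restriction on what the load controller observes.

The thresholds divide $(0,C)$ into open intervals, called *cells*. Let $\mathcal F_t$ be generated by $X(0)$, the controller's random seed and $r(0),\dots,r(t-1)$. No observation changes while $X$ stays in a cell, so every controller has the following property.

**(P)** If $X(t)$ lies in a cell, there is an $\mathcal F_t$-measurable *plan* $v_0,v_1,\dots$ such that $u(t+i)=v_i$ as long as $X(t),\dots,X(t+i)$ lie in that cell.

In the proofs we measure energy in units of $\sigma$ and cost in units of $\beta\sigma^2$, so that $\sigma=\beta=1$. A gap of $F/C^2$ then becomes $\beta\sigma^4F/C^2$ in the original units, and the change inside the logarithms is negligible. Positive constants $c,K$ may change from line to line. They never depend on $C$ or $k$.

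Let $\Delta$ bound $|\xi|$, $|y|$, the distance from $X$ to $[0,C]$, and the movement of $X$ over at most two slots. When $X\in[0,C]$ we have $g=u^2$. Otherwise $b_0\le g-u^2\le b_1$ for constants $b_0,b_1>0$.

We write $S_i$ for the sum of the first $i$ values of $\xi$, counted from the stopping time under discussion. Hoeffding's maximal inequality gives

$$\mathbb P\Big(\max_{i\le n}|S_i|\ge x\Big)\le2e^{-x^2/(2\Delta^2n)}.\tag{4}$$

The controller *sees* $X$ at or below a threshold by reading the gauge. It sees $X$ at or below $0$ when $y(t-1)>0$, and at or above $C$ when $y(t-1)<0$. In the last two cases, $X(t)$ is within $\Delta$ of that endpoint.

## III. Algorithm Design with the Meter Alone

### A. The blind demand response algorithm (BDR)

After the storage runs out, the controller sheds just enough to stay ahead of the envelope in the law of the iterated logarithm. We state the routine for a general cell $(z,z+w)$, since it is used again in Section IV. Fix $\delta\in(0,1]$ and an integer $n$. Put

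$$R=\frac w{\sqrt n},\qquad a=(1+\delta)\sqrt{2\log\log R},\qquad U(i)=\min\Big\{\frac{ai}{\sqrt n},\ a\sqrt i,\ \frac w2\Big\}.$$

**Climb$(z,w,n)$:** Start with $|X-z|\le\Delta$.

1. In slot $i=0,1,\dots$ of the routine, use $u=U(i+1)-U(i)$.
2. Stop with *success* on seeing $X$ at or above $z+w$.
3. Stop with *failure* on seeing $X$ at or below $z$ at a time $i\ge n$. ◇

The first $n$ slots are the *warm-up*. A *mirrored* routine is obtained by replacing $X$ with $C-X$ and $u$ with $-u$.

**BDR:** Use $u=0$ until the meter first shows a trade. Then repeatedly run Climb$(0,C,\lceil\log C\rceil)$ if the last trade was a purchase, and its mirror if it was a sale. ◇

Write $\Psi(R)=\log R\log\log R$.

**Lemma 1.** *Let $R\to\infty$ with $\log\log R=o(n)$. Suppose that purchases during the warm-up total $o(w)$ with probability $1-o(1)$. Then:*

*(a) A climb has $\sum u^2\le((1+\delta)^2+o(1))\Psi(R)$.*

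*(b) With probability $1-o(1)$, it is still running when $U$ reaches $w/2$, and $X=z+w/2+o(w)$ at that time.*

*(c) Given any history as in (b), it succeeds with probability $\frac12+o(1)$, and its expected remaining duration is $(\frac14+o(1))w^2$.*

*Proof.* (a) The warm-up contributes at most $a^2$. A slot $i\ge n$ contributes at most $a^2/(4i)$. Shedding ends at time $i^*=\lceil w^2/(4a^2)\rceil\le w^2$. The total is at most $a^2(2+\frac12\log R)$.

(b) Since $i^*=o(w^2)$, (4) gives $\max_{i\le i^*}|S_i|=o(w)$ in probability. It remains to rule out failure.

Cover $[n,i^*]$ by $O(\log R)$ intervals $[s,(1+\delta)s]$ with $s\ge n$. We have $\log\mathbb Ee^{-\theta\xi}=(1+o(1))\theta^2/2$ as $\theta\to0$. Doob's inequality with $\theta=a/((1+\delta)\sqrt s)=o(1)$ gives

$$\mathbb P\Big(\min_{i\le(1+\delta)s}S_i\le2\Delta-a\sqrt s\Big)\le\exp\Big(-\frac{(1-o(1))a^2}{2(1+\delta)}\Big)=(\log R)^{-1-\delta+o(1)}.$$

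Purchases only raise $X$. By a union bound, with probability $1-o(1)$ we have $X>z+\Delta$ throughout $[n,i^*]$, and no failure occurs.

(c) After time $i^*$ we have $u=0$. Apply optional stopping to $S_i$ and $S_i^2-i$, noting that the overshoot is at most $\Delta$. ∎

### B. Performance analysis of BDR

**Theorem 1.** *In the model of Section II, as $C\to\infty$,*

$$G_0(C)=(4+o(1))\,\beta\sigma^4\,\frac{\log C\,\log\log C}{C^2}.$$

*The gap of BDR is within a factor $(1+\delta)^2+o(1)$ of this value.*

The factor $\log C$ counts how often the distance to the boundary must be doubled. The factor $\log\log C$ is the cost of making each doubling reliable enough that all of them succeed.

We prove the upper bound here. The lower bound is in Appendix B.

*Proof of the upper bound.* Suppose stopping times divide time into cycles. Suppose that, given the past, each cycle has expected cost at most $\Gamma$, and its length truncated at a constant $B$ has expectation at least $d$. The number $N$ of cycles begun before time $H$ satisfies $d\,\mathbb EN\le H+B$. Hence

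$$\langle g\rangle\le\Gamma/d.\tag{5}$$

An almost surely finite initial period does not affect (5), because $g$ is bounded. The truncation is harmless below, because exit times from an interval have geometric tails.

Take each climb of BDR as a cycle, with $n=\lceil\log C\rceil$. The loads are feasible since $|u|\le a/\sqrt n\to0$. At most $n+2$ slots of a climb involve a trade. Lemma 1 therefore gives

$$\Gamma=((1+\delta)^2+o(1))\Psi(C)+b_1(n+2),\qquad d=(\tfrac14-o(1))C^2.$$

Apply (5), and then let $\delta\to0$. ∎

## IV. Demand Response with a Gauge

Define $\Lambda_0=C$, $\Lambda_{i+1}=\max(1,\log\Lambda_i)$ and $\log^*C=\min\{i:\Lambda_i=1\}$. Put

$$F_k(C)=\begin{cases}\Lambda_{k+1}\Lambda_{k+2},&k\text{ even},\\ \Lambda_{k+1},&k\text{ odd}.\end{cases}$$

### A. BDR with a gauge

Each threshold warns the controller before the level reaches the next threshold outward, where recovery is more expensive.

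Let $k\ge1$ and $m=\lceil k/2\rceil$, and assume for now that $\Lambda_{2m}$ is large. Set $z_0=0$ and

$$w_j=C/\Lambda_{2j+1},\qquad z_j=w_1+\dots+w_j\qquad(1\le j\le m).$$

Then $z_m\le2C/\Lambda_{2m+1}$. For even $k$, put $w_{m+1}=C-2z_m$. For odd $k$, enlarge $w_m$ so that $z_m=C/2$. In both cases the points $z_j$ and $C-z_j$, $1\le j\le m$, form a gauge with $k$ thresholds.

With a constant $K_1$ chosen below, put

$$n_0=\lceil\log C\rceil,\qquad n_j=\Big\lfloor\frac{w_j^2}{K_1\Lambda_{2j}}\Big\rfloor\quad(1\le j\le m).$$

**Attempt$_j$:** Run Climb$(z_j,w_{j+1},n_j)$. For $j\ge1$, also declare failure if $X$ is seen at or below $z_{j-1}$ during the warm-up, and follow every failure by Rescue$_j$. ◇

**Rescue$_j$:** End as soon as $X\ge z_j$. Until then:

1. Run stages $i=1,\dots,\lceil w_j/\sqrt{n_j}\rceil$. Stage $i$ sheds a total of $\sqrt{n_j}$, spread evenly over $\lceil n_j/i^2\rceil$ slots. After the last stage use $u=0$.
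2. If $X$ is seen at or below $z_{j-1}$, including at the start, abandon step 1 and repeat Attempt$_{j-1}$ until one succeeds. ◇

**Gauge-BDR:** Use $u=0$ until $X$ first crosses $z_m$. Then repeat the following cycle.

- For even $k$, run Attempt$_m$ or its mirror, according to which end of the middle cell $X$ is at.
- For odd $k$, use $u=0$ for $n_m$ slots, stopping early if $X$ is seen at or below $z_{m-1}$, or at or above $C-z_{m-1}$. Then run Rescue$_m$ if $X\le C/2$, and its mirror otherwise. ◇

### B. Performance analysis of Gauge-BDR

**Theorem 2.** *In the model of Section II there are positive constants $c,K,C_0$ such that, for all $k\ge0$ and $C\ge C_0$,*

$$c\,\frac{F_k(C)}{C^2}\le G_k(C)\le K\,\frac{F_k(C)}{C^2}.$$

*For each fixed even $k\ge2$, we have $G_k(C)=(2+o(1))\beta\sigma^4F_k(C)/C^2$ as $C\to\infty$.*

Since the constants do not depend on $k$, we have $G_k(C)=O(1/C^2)$ exactly when $k\ge\log^*C-O(1)$. By (7) in Appendix A, this order cannot be improved even by a load controller that sees $X(t)$ exactly.

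In the rest of this section, $o(1)$ refers to $\Lambda_{2m}\to\infty$ and is uniform in $j$ and $m$. All routines use $|u|=o(1)$, so the loads are feasible. The ratio $R_j=w_{j+1}/\sqrt{n_j}$ in Attempt$_j$ satisfies

$$\log R_0=(1+o(1))\Lambda_1,\qquad\log R_j=(\tfrac12+o(1))\Lambda_{2j+1}\quad(j\ge1).\tag{6}$$

By (4), a warm-up is interrupted with probability $o(1)$. So Lemma 1 applies to every attempt.

**Lemma 2.** *There are constants $K_1,K_2$ such that the following holds when $\Lambda_{2m}$ is large. Given the history at the start of an Attempt$_j$ with $j\ge1$, or of an odd-$k$ cycle, the rescue that ends it has expected cost at most $K_2$.*

*Proof.* We use induction on $j$, taking $j=m$ for an odd-$k$ cycle. Let $M_1$ be the maximum of $|S_i|$ over the first $n_j$ slots of the attempt or cycle. Let $M_2$ be the corresponding maximum over the $3n_j$ slots after the rescue begins, with $M_2=0$ if there is no rescue. Put $Z=\Delta+M_1+M_2$. By (4),

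$$\mathbb P(Z\ge x)\le Ke^{-cx^2/n_j}.$$

The rescue begins with $z_j-X\le\Delta+M_1$, and its stages last at most $3n_j$ slots in total. Stage $i$ has shedding cost at most $i^2$, and it begins only if $(i-1)\sqrt{n_j}\le Z$. The stages therefore cost at most $(1+Z/\sqrt{n_j})^3$. This has expectation at most a constant $K'$ that does not depend on $j$.

If $Z<w_j$, then $X$ does not reach $z_{j-1}$, and it reaches $z_j$ by the end of the last stage. Choose $K_1=3/c$. Step 2 is then needed with probability at most

$$Ke^{-cK_1\Lambda_{2j}}=K\Lambda_{2j-1}^{-3}.$$

Each Attempt$_{j-1}$ succeeds with conditional probability at least $1/3$. Its expected cost is at most $\Lambda_{2j-1}^2$, by Lemma 1, (6) and the induction hypothesis. For $j=1$ no induction is needed: Attempt$_0$ has no rescue, and its trades cost $O(\log C)$.

Step 2, including any purchase that triggers it, thus adds $O(1/\Lambda_{2j-1})$ to the expected cost. We may take $K_2=K'+1$. ∎

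*Proof of the upper bounds in Theorem 2.* Theorem 1 covers $k=0$. Let $k\ge1$, and suppose that $\Lambda_{2m}\ge A$ for a large constant $A$.

For even $k$, Lemmas 1 and 2 and (6) show that a cycle has expected cost at most

$$\big(\tfrac12(1+\delta)^2+o(1)\big)\Lambda_{k+1}\Lambda_{k+2}.$$

Its expected length is at least $(\frac14-o(1))C^2$. Now (5) gives the stated order, and letting $\delta\to0$ gives the constant $2$.

For odd $k$, a cycle has expected cost at most $K_2$ and expected length at least $n_m/2\ge cC^2/\Lambda_{k+1}$. Again (5) applies.

If $\Lambda_{2m}<A$, use only $2m'$ thresholds, where $m'$ is the largest index with $\Lambda_{2m'}\ge A$. Then $F_{2m'}\le Ae^A$, so the gap is $O(1/C^2)$. ∎

The lower bounds are proved in Appendices A and B.

## V. Demand Response with Unknown Statistics

The algorithms of [1] need no statistics. Ours can do without them too, at the price of a constant factor.

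**Theorem 3.** *Fix $k$. For each large $C$, there are a gauge with $k$ thresholds and a controller, both independent of the law of $r$, with the following property. For every law satisfying the assumptions of Section II, the gap is $O(F_k(C)/C^2)$ as $C\to\infty$. The implied constant may depend on the law.*

*Proof.* Work in the original units. Multiply $a$ by $r_{\max}\ge\sigma$. Choose $K_1$ from (4), which involves only known bounds. The preceding upper bounds then hold with different constants.

It remains to estimate $\mu$. By (3),

$$\hat\mu(t)\triangleq\frac1t\sum_{s<t}\big(\tilde L(s)-y(s)\big)=\frac1t\sum_{s<t}r(s)-\frac{X(t)-X(0)}t.$$

The controller can compute $\hat\mu(t)$, and $\hat\mu(t)\to\mu$ almost surely. It uses the load $\hat\mu(t)-u(t)$, clipped to $[0,L_{\max}]$. The true shedding is then $u(t)+e(t)$, where $e(t)$ is $\mathcal F_t$-measurable. For large $C$, we have $e(t)\to0$ almost surely.

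Suppose first that $|e(t)|\le C^{-3}$ for all $t$. Every maximal inequality above concerns $O(C^2)$ slots, over which the errors move $X$ by $O(1/C)$. The phase in Lemma 1(c) still has a geometric tail on the scale $C^2$, so its two optional stopping identities change by $O(1)$. Finally, $(u+e)^2\le2u^2+2C^{-6}$. Hence every routine ends almost surely, and the gap is $O(F_k/C^2)$.

In general, fix $H$ and compare with a fictitious system in which $e(t)$ is clipped to $[-C^{-3},C^{-3}]$ for $t\ge H$. Its gap obeys the same bound, whatever the value of $H$. The two systems agree at all times with probability tending to $1$ as $H\to\infty$. Since $g$ is bounded, the actual system obeys the bound as well. ∎

## VI. Conclusion

For lossless ESM under the assumptions of Section II, we determined how the optimal gap depends on what the load controller sees. The meter alone costs a factor of order $\log C\log\log C$ relative to exact observation. Each threshold replaces the leading logarithm by its own logarithm, and about $\log^*C$ thresholds leave only a constant factor. The results are asymptotic in $C$. They do not cover conversion losses, time-varying prices or correlated renewable energy.

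## Appendix A: Lower Bound for Odd $k$

Fix any gauge and controller. Adding thresholds if necessary, write the thresholds and endpoints as $0=z_0<z_1<\dots<z_{k+1}=C$.

Put $\rho=\langle g\rangle$ and $\pi(\cdot)=\langle\mathbf 1\{\cdot\}\rangle$. Let $\nu(z,\ell)$ be the limit superior of the expected number of upcrossings of $[z,z+\ell]$ per slot. Downcrossings have the same rate. Let $\ell_0\ge2\Delta$ be a sufficiently large integer constant. Every statement below also holds in mirrored form.

**Lemma 3.** *For $\ell\ge\ell_0$, $\ell'>0$ and any $z$,*

$$\nu(z,\ell')\log(1+\ell'/\ell)\le K\big(\rho+\ell^{-2}\pi(X\le z+\ell)\big).$$

*Proof.* Let $\phi(x)=\log(1+(x-z)/\ell)$ for $x\ge z$, and $\phi(x)=(x-z)/\ell$ for $x<z$. This function is concave, with $0<\phi'\le1/\ell$. We bound the conditional drift of $\phi(X)$ at $X(t)=x$.

- If $x\notin[0,C]$, the increment is at most $1\le g(t)/b_0$.
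- If $x\in[0,C]$ and $x\le z+\ell$, concavity bounds the drift by $|u|/\ell\le u^2+\ell^{-2}$.
- If $x\in[0,C]$ and $x>z+\ell$, then $\phi''\le-\phi'(x)^2/2$ within distance $\Delta$ of $x$. Since $\mathbb E[(\xi+u)^2\mid\mathcal F_t]\ge1$, the drift is at most $\phi'(x)|u|-\phi'(x)^2/4\le u^2$.

As in Doob's upcrossing argument, sum the increments over the periods that begin when $X\le z$ and end when $X\ge z+\ell'$. Each completed period contributes at least $\log(1+\ell'/\ell)$, and an unfinished one contributes a bounded amount. Taking expectations and time averages proves the lemma. ∎

**Lemma 4.** *Let $\ell=\sqrt n\ge\ell_0$, with $n$ an integer.*

*(a) We have $\pi(X\le\ell)\le K\rho\ell^2$.*

*(b) There is a constant $K_3\ge1$ such that, for large $C$, every cell $(z,z')$ and $C/\log C\le\ell\le C$,*

$$\pi(z<X\le z'+\ell)\le K_3\ell^2\big(\rho+e^{K_3C^2/\ell^2}\nu(z,\ell)\big).$$

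*Proof.* Let $\mathcal A_t$ be the event that $\sum_{i<n}g(t+i)\ge\min(1,b_0)$. Let $\mathcal D_t$ be the event that $X$ downcrosses $[z,z+\ell]$ during $[t,t+n]$. Then

$$\pi(\mathcal A)\le Kn\rho,\qquad\pi(\mathcal D)\le n\nu(z,\ell).$$

Outside $\mathcal A_t$ no trade occurs in these $n$ slots, and Cauchy–Schwarz gives $|X(t+i)-X(t)-S_i|\le\ell$ for $i\le n$. The bounds "probability at least $c$" below follow from Donsker's theorem.

(a) If $X(t)\le\ell$, the event $\min_{i<n}S_i<-2\ell$ forces $\mathcal A_t$. It has probability at least $c$. Average over $t$.

(b) We distinguish three ranges of $X(t)$.

*Range 1: $(z,z+11\ell]$.* With probability at least $c$, the walk $S$ rises above $2\ell$ and then falls below $-12\ell$ within $n$ steps. This forces $\mathcal A_t\cup\mathcal D_t$.

If $z'-z\le10\ell$, this range suffices. Assume otherwise.

*Range 2: $[z+3\ell,z'-3\ell]$.* Let $v$ be the plan given by (P).

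Suppose that $\sum_{i<n}v_i^2\ge1$. The event $\max_{i\le n}|S_i|<\ell$ has probability at least $c$. On this event, $X$ stays in the cell until the plan has accumulated cost $1$. So $\mathcal A_t$ occurs.

Suppose instead that $\sum_{i<n}v_i^2<1$. The plan then moves $X$ by less than $\ell$. The event

$$\Big\{\max_{i\le n}S_i\le\ell\Big\}\cap\{S_n\le-2C\}$$

forces an exit through $z$, and hence forces $\mathcal D_t$. Decreasing events of independent variables are positively correlated [11], so its probability is at least $c\,\mathbb P(S_n\le-2C)$.

Split the $n$ steps into $s=\lceil C^2/n\rceil$ nearly equal blocks. Their lengths tend to infinity, and $2C/s\le2\sqrt{n/s}$. Each block sum is therefore at most $-2C/s$ with probability at least $c$. This gives $\mathbb P(S_n\le-2C)\ge e^{-KC^2/\ell^2}$.

*Range 3: $(z'-3\ell,z'+\ell]$.* With probability at least $c$, we have $X(t)+S_n\in[z'-6\ell,z'-4\ell]$. Then either $\mathcal A_t$ occurs or $X(t+n)$ lies in Range 2.

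Averaging over $t$ bounds the fraction of time in each range by $K\pi(\mathcal A)+Ke^{KC^2/\ell^2}\pi(\mathcal D)$. ∎

Part (a) does not use (P). Taking $\ell=\lceil C+\Delta\rceil$ gives

$$\rho\ge c/C^2\tag{7}$$

for every controller whose action $u(t)$ is $\mathcal F_t$-measurable.

For $j\ge1$, define $\ell_j^2=\lceil2K_3C^2/\Lambda_{2j}\rceil$.

**Lemma 5.** *There are constants $A,K_4$ such that, whenever $0\le j\le k$ and $\Lambda_{2j}\ge A$,*

$$\pi(X\le z_j+\ell_j)\le K_4\rho\ell_j^2.$$

*Proof.* Take $K_4\ge K_3+1$ large enough that Lemma 4(a) gives the case $j=0$. For $j\ge1$ and large $A$, we have $C/\log C\le\ell_j\le C$ and

$$e^{K_3C^2/\ell_j^2}\le\Lambda_{2j-1}^{1/2},\qquad\log(\ell_j/\ell_{j-1})\ge\Lambda_{2j-1}/3.$$

Lemma 3 and the induction hypothesis give

$$\nu(z_{j-1},\ell_j)\le K(1+K_4)\rho/\Lambda_{2j-1}.$$

Applying Lemma 4(b) to the cell $(z_{j-1},z_j)$, we obtain

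$$\pi(X\le z_j+\ell_j)\le\rho\ell_j^2\Big[K_4\frac{\ell_{j-1}^2}{\ell_j^2}+K_3+\frac{K(1+K_4)}{\Lambda_{2j-1}^{1/2}}\Big].$$

The bracket is at most $K_3+1$ when $A$ is large. ∎

*Proof of the lower bound for $k=2m-1$.* If $\Lambda_{2m}<A$, use (7). Otherwise, note that $z_m$ is the $m$-th threshold from both ends. Lemma 5 and its mirror give $1\le2K_4\rho\ell_m^2$. Hence $\rho\ge c\Lambda_{k+1}/C^2$. ∎

## Appendix B: Lower Bound for Even $k$, Including $k=0$

We first compare the cost of a fixed plan with the time for which it keeps the level in a cell.

**Lemma 6.** *Fix $\delta\in(0,1/40]$. Let $\ell\ge1$, and let $R=C/\ell$ be sufficiently large in terms of $\delta$. Take an open interval of length at most $C$, and a point $x$ in it within $2\ell$ of an end. For any deterministic sequence $v$, put $U_t=\sum_{i<t}v_i$, and let $\tau$ be the exit time of $x+U_t+S_t$ from the interval. Then*

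$$(4-20\delta)\frac{\Psi(R)}{C^2}\,\mathbb E\tau\le\mathbb E\sum_{i<\tau}v_i^2+\delta.\tag{8}$$

*Proof.* By mirroring, assume that $x$ is near the lower end. Put $T=\lfloor C^2/\log^3R\rfloor$, $s=\mathbb P(\tau>T)$ and $\gamma=\log\log R$.

*Step 1: the duration.* Define

$$h(n)=\sup_{x_1,\dots,x_n}\mathbb P\big(|S_i-x_i|<C/2\text{ for all }1\le i\le n\big),\qquad h(0)=1.$$

This function is nonincreasing and submultiplicative.

Anderson's inequality [12] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Keep only finitely many of the constraints in $h(\lfloor tC^2\rfloor)$, at times proportional to $C^2$. Apply the multivariate central limit theorem, which is uniform over boxes, and then Anderson's inequality. Refining the set of times gives

$$\limsup_{C\to\infty}h(\lfloor tC^2\rfloor)\le\mathbb P\Big(\sup_{[0,t]}|\mathsf B|\le\tfrac12\Big),$$

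where $\mathsf B$ is standard Brownian motion. The right side integrates to $1/4$ over $t\ge0$. Submultiplicativity supplies a geometric dominating function, so $\sum_nh(n)\le(1+\delta)C^2/4$ for large $C$. Therefore

$$\mathbb E\tau\le T+s(1+\delta)C^2/4.\tag{9}$$

If $s\le\log^{-2}R$, the left side of (8) is $o(1)$ and we are done. Assume that $s>\log^{-2}R$.

*Step 2: the plan is large at most scales.* Call an integer $t\in[\ell^2\log^4R,\,T]$ *low* if $U_t<\sqrt{(2-6\delta)t\gamma}$. We claim that

$$\sum_{t\text{ low}}\frac1t\le\delta\log R.\tag{10}$$

Suppose not. Fix a large constant $B=B(\delta)$. Let $t_1$ be the first low time, and let $t_{i+1}$ be the first low time that is at least $Bt_i$. The number $N$ of times selected satisfies

$$\frac{\delta\log R}{1+\log B}\le N\le3\log R.$$

By (4), outside an event of probability $O(\log^{-7}R)$, we have $|S_{t_i}|\le4\Delta\sqrt{t_i\gamma}$ for every $i$. Survival to time $T$ requires $S_{t_i}>-2\ell-U_{t_i}$. For large $B$ and $R$, these two facts imply

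$$S_{t_i}-S_{t_{i-1}}>-\sqrt{(2-4\delta)(t_i-t_{i-1})\gamma}\qquad(2\le i\le N).$$

These $N-1$ events are independent. By the Berry–Esseen theorem, each fails with probability at least

$$\Phi\big(-\sqrt{(2-4\delta)\gamma}\big)-K\log^{-2}R\ge(\log R)^{-1+\delta},$$

where $\Phi$ is the standard normal distribution function. Hence

$$s\le O(\log^{-7}R)+\exp\big(-(N-1)(\log R)^{-1+\delta}\big)<\log^{-2}R.$$

This contradiction proves (10).

*Step 3: the cost.* The sum of $1/t$ over $[\ell^2\log^4R,T]$ is $(2-o(1))\log R$. Hardy's inequality [13] states that $\sum_{t=1}^T(U_t/t)^2\le4\sum_{i<T}v_i^2$. Together with (10), it gives

$$\sum_{i<T}v_i^2\ge\tfrac14(2-6\delta)\gamma\,(2-2\delta)\log R\ge(1-4\delta)\Psi(R).$$

The expectation on the right of (8) is thus at least $s(1-4\delta)\Psi(R)$. By (9), the left side is at most $s(1-4\delta)\Psi(R)+o(1)$. ∎

*Proof of the lower bounds for $k=2m$.* If $\Lambda_{2m}$ is below any fixed constant, then $F_k$ is bounded and (7) suffices. So let $\Lambda_{2m}$ be large, with $o(1)$ referring to this limit.

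Put $(z,z')=(z_m,z_{m+1})$, $\ell=\ell_m$ and $R=C/\ell$. We may assume that $\rho\le4\Psi(R)/C^2$, since otherwise (11) below holds already. Lemma 5 and its mirror then give

$$\pi\big(X\notin[z+\ell,z'-\ell]\big)\le2K_4\rho\ell^2=o(1).$$

Start a *flight* whenever $X$ first enters $[z+\ell,z'-\ell]$ after having been outside the cell $(z,z')$. End the flight when $X$ next leaves the cell. By (P) and Step 1, any stay in the cell has expected remaining duration $O(C^2)$. Flights therefore occupy a fraction $1-o(1)$ of the time, and a flight left unfinished at the horizon does not affect time averages.

Each flight starts within $2\ell$ of an end of the cell. It is preceded by its own upcrossing of $[z,z+\ell]$ or downcrossing of $[z'-\ell,z']$. By Lemma 3 with $\ell'=\ell$, and Lemma 5, flights start at rate at most $K\rho$.

By (P), we may apply (8) conditionally at the start of each flight. Summing over flights and taking time averages gives

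$$(4-20\delta)(1-o(1))\frac{\Psi(R)}{C^2}\le(1+K\delta)\rho.\tag{11}$$

For $k=0$, the scale $\ell_0$ is constant, so $\Psi(R)=(1+o(1))\log C\log\log C$. For $k\ge2$, we have $R^2=(1+o(1))\Lambda_k/(2K_3)$, so $\Psi(R)=(\frac12+o(1))\Lambda_{k+1}\Lambda_{k+2}$.

Taking $\delta=1/40$ in (11) gives the uniform lower bound of Theorem 2. Fixing $k$, and letting first $C\to\infty$ and then $\delta\to0$, gives the constants $4$ and $2$. This completes the proofs of Theorems 1 and 2. ∎
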